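# Covert Communication over Two-Way Channels without Alarms: The Gap to the General Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tightness of the general converse of Erdoğan, Kann, Nosratinia, and Bloch for covert communication over binary-input two-way channels. We consider channels that obey the square root law and have no alarm symbol. Suppose that the users' joint idle noise has full support and that each user can hear the other while transmitting. We prove that a Pareto-optimal point of the converse region is then unachievable unless it can be generated without simultaneous transmissions, even with unlimited adaptation and secret key. With a key, or without one when the eavesdropper is sufficiently weak, we show that the converse is loose by at most a factor of two, and we characterize the covert capacity region of all channels with independent links. The factor two is optimal, and no converse that depends only on the marginal channels can reduce it. Indeed, changing only the noise correlation of two weak binary symmetric links can multiply their covert sum capacity by a factor arbitrarily close to two.

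## I. Introduction

Hiding a transmission from an eavesdropper typically limits it to $O(\sqrt n)$ bits in $n$ channel uses [2]. The optimal constant is known for point-to-point channels [3], [4], and there are corresponding results for multiple-access [5], interference [6], and degraded broadcast channels [7].

Erdoğan, Kann, Nosratinia, and Bloch [1] formulated the problem for two-way channels and derived a covert counterpart of Shannon's outer bound [8]. Their capacity theorem concerns physically-degraded *alarm* channels, on which the users may never transmit simultaneously. They leave the general case open. Without an alarm, simultaneous transmissions can enlarge their outer bound, and we ask how much of that enlargement is achievable.

For ordinary two-way channels, adaptation can beat Shannon's inner bound [9], his outer bound can be improved [10], [11], and the two bounds coincide under symmetry conditions [12]. These results do not settle the covert problem, because covertness constrains the two inputs jointly and makes almost every channel use idle.

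Under the assumptions stated in Section III, our contributions are

i) an inner bound within a factor of two of the converse of [1], which is the covert capacity region for independent links;

ii) a new converse that identifies, for every regular channel, the Pareto-optimal points at which the bound of [1] can be tight;

iii) three channels with identical marginals, whose covert sum capacities are asymptotically in the ratio $1$, at least $2\log 2$, and $2$.

The converses allow a secret key. The achievability results need none when the channel is strongly degraded.

The main difficulty lies in ii). To attain the outer bound, the users must often transmit together, yet neither may be able to predict which of its own pulses are shared or where the other's unshared pulses are. We show that these requirements conflict by introducing two auxiliary observers at very different scales.

Adding an auxiliary output to a two-way channel is an idea of Hekstra and Willems [11]. We also use hypercontractivity [13], which has been applied to limit agreement between terminals [14]. The last channel in iii) hides a Popescu–Rohrlich box [15] in its noise and exploits it by the method of van Dam [16]. Such boxes are known to increase network capacities when supplied as an external resource [17], [18].

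Sections II and III fix the notation and the model. Section IV defines the regions to be compared, Section V states the results, and Section VI proves them. The coding argument is in the Appendix.

## II. Notation

Logarithms are natural, $\bar p\triangleq1-p$, and $h_b$ is the binary entropy. We write $\mathbb D$, $\mathbb V$, and $\chi_2$ for relative entropy, total variation, and $\chi^2$ divergence. An input pair is $x=x_1x_2\in\{00,10,01,11\}$, and $X_t\triangleq(X_{1t},X_{2t})$. A *pulse* is an input $1$ and a *collision* is the pair $11$. For $\rho=(\rho_{10},\rho_{01},\rho_{11})\in\mathbb R_+^3$, we set $|\rho|\triangleq\rho_{10}+\rho_{01}+\rho_{11}$.

## III. Two-Way Covert Communication Model

We use the model of [1]. A memoryless channel has binary inputs $X_1,X_2$ and finite outputs $Y_1,Y_2,Z$, observed by User 1, User 2, and the eavesdropper. Under the input pair $x$, these outputs have marginal laws $P^{(1)}_x,P^{(2)}_x,Q_x$, and $(Y_1,Y_2)$ has joint law $\mathsf W_x$. We assume throughout that

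- **(A1)** $Q_{00}$ has full support, so that there is no alarm symbol;
- **(A2)** $Q_{00}$ is not a convex combination of $Q_{10},Q_{01},Q_{11}$;
- **(A3)** $D_1\triangleq\mathbb D(P^{(2)}_{10}\|P^{(2)}_{00})$ and $D_2\triangleq\mathbb D(P^{(1)}_{01}\|P^{(1)}_{00})$ are positive and finite.

The messages $W_1,W_2$ are independent and uniform on sets of sizes $M_1,M_2$. The input $X_{it}$ is a function of $(S,W_i,Y_i^{t-1})$, and User $i$ decodes the other message from $(S,W_i,Y_i^n)$. Here $S$ is a finite-valued secret key, independent of the messages. The law of $Z^n$ is denoted by $\widehat Q^n$.

**Definition 3.1.** Fix $\delta>0$. A pair $(r_1,r_2)\in\mathbb R_+^2$ is achievable if some sequence of codes of increasing lengths has vanishing error probability and satisfies
$$\liminf\frac{\log M_i}{\sqrt{n\delta}}\ge r_i\quad(i=1,2),\qquad \limsup\mathbb D(\widehat Q^n\|Q_{00}^{\otimes n})\le\delta .$$
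The set of achievable pairs is $\mathcal C_{\rm key}$ when $S$ is unrestricted, and $\mathcal C$ when $S$ is constant.

The region $\mathcal C$ is the one studied in [1]. Both regions are closed, by a diagonal argument.

The eavesdropper's sensitivity is described by the seminorm
$$\|\rho\|^2\triangleq\sum_z\frac{\big(\sum_{x\ne00}\rho_x(Q_x(z)-Q_{00}(z))\big)^2}{Q_{00}(z)} .$$
By (A2), it is positive on $\mathbb R_+^3\setminus\{0\}$. Hence $\mathcal B\triangleq\{\rho\in\mathbb R_+^3:\|\rho\|^2\le2\}$ is compact. Define
$$r_1^\circ\triangleq\frac{\sqrt2D_1}{\|(1,0,0)\|},\qquad r_2^\circ\triangleq\frac{\sqrt2D_2}{\|(0,1,0)\|},\qquad \kappa\triangleq\max_{\rho\in\mathcal B}\sum_{x\neq00}\rho_x\mathbb D(Q_x\|Q_{00}).$$

**Definition 3.2.** The channel

- is *regular* if $\mathsf W_{00}$ has full support on $\mathcal Y_1\times\mathcal Y_2$, $P^{(2)}_{01}\ne P^{(2)}_{11}$, and $P^{(1)}_{10}\ne P^{(1)}_{11}$;
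- has *independent links* if $\mathsf W_{x_1x_2}=P^{(1)}_{0x_2}\otimes P^{(2)}_{x_10}$ for all $x_1,x_2$;
- is *strongly degraded* if $\kappa<\min(r_1^\circ,r_2^\circ)$.

Strong degradedness implies $D_1>\mathbb D(Q_{10}\|Q_{00})$ and $D_2>\mathbb D(Q_{01}\|Q_{00})$, which are the degradedness conditions of [1]. We use it only to dispense with the key.

## IV. Preliminaries: Regions and Protocols

For $\rho\in\mathbb R_+^3$, let $p_0\triangleq0$ and $p_1\triangleq\rho_{11}/(\rho_{01}+\rho_{11})$, with $0/0=0$. Set
$$R_j\triangleq\bar p_jP^{(2)}_{0j}+p_jP^{(2)}_{1j},\qquad F_1(\rho)\triangleq\sum_{x\ne00}\rho_x\,\mathbb D(P^{(2)}_x\|R_{x_2}).$$
Thus $F_1(\rho)$ equals $\rho_{10}D_1$ plus $\rho_{01}+\rho_{11}$ times the information $I(X_1;Y_2)$ obtained with $X_1\sim{\rm Bern}(p_1)$ and $X_2=1$. Define $F_2$ by exchanging the users. Both functions are continuous and homogeneous of degree one.

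The converse region of [1, Sec. VI-C] is
$$\mathcal R_{\rm out}\triangleq\bigcup_{\rho\in\mathcal B}[0,F_1(\rho)]\times[0,F_2(\rho)] .$$
Restricting the union to $\rho_{11}=0$ gives the *alarm region* $\mathcal R_{\rm al}$, the region that appears in [1, Theorem 5.2].

For a law $P_UP_{X_1|U}P_{X_2|U}$ with $U$ finite, let $\pi\triangleq(P_{X_1X_2}(x))_{x\ne00}$. Let $\mathcal R_{\rm in}$ be the closure of the union, over all such laws with $\pi\ne0$, of the rectangles
$$0\le r_1\le\frac{\sqrt2\,I(X_1;Y_2|X_2,U)}{\|\pi\|},\qquad 0\le r_2\le\frac{\sqrt2\,I(X_2;Y_1|X_1,U)}{\|\pi\|}. \tag{1}$$
By the support lemma, $|\mathcal U|\le5$ suffices. The region is convex: mix two laws with weights proportional to $\lambda/\|\pi\|$ and $\bar\lambda/\|\pi'\|$, and apply the triangle inequality.

Our codes repeat a finite interactive procedure.

**Definition 4.1.** A *protocol* has independent finite random variables $V_1,V_2,U$, with $V_1,V_2$ uniform on some $\mathbb Z_M$, and $m$ rounds of fixed lengths. In each round, User $i$'s inputs are functions of $(V_i,U)$ and of its outputs in earlier rounds. Let $\rho^{(j)}_x$ be the expected number of uses of the pair $x$ in round $j$. We require $\rho^{(j)}\ne0$. With $\mathbf Y_i$ denoting all outputs of User $i$, set
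$$I_1\triangleq I(V_1;\mathbf Y_2|V_2,U),\qquad I_2\triangleq I(V_2;\mathbf Y_1|V_1,U),\qquad\Gamma\triangleq\sum_{j=1}^m\|\rho^{(j)}\| .$$

**Proposition 4.2.** For every protocol, the throughput pair $\sqrt2(I_1,I_2)/\Gamma$ belongs to $\mathcal C_{\rm key}$. It belongs to $\mathcal C$ if the channel is strongly degraded.

*Proof:* See the Appendix. ∎

When the conditional probabilities in (1) are rational, $X_i$ can be written as a function of $(V_i,U)$. The corner of the rectangle (1) is then the throughput pair of a protocol with a single channel use. Consequently, every point of $\mathcal R_{\rm in}$ is a limit of points dominated by throughput pairs of protocols.

## V. Main Results

We first bound how far the converse can be from capacity.

**Theorem 5.1.** Under (A1)–(A3),
$$\mathcal R_{\rm al}\subseteq\mathcal R_{\rm in}\subseteq\mathcal C_{\rm key}\subseteq\mathcal R_{\rm out}\subseteq2\,\mathcal R_{\rm in}.$$
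If the links are independent, then $\mathcal C_{\rm key}=\mathcal R_{\rm in}$. For strongly degraded channels, both statements hold with $\mathcal C$ in place of $\mathcal C_{\rm key}$.

*Proof:* See Section VI-B. ∎

The next result allows self-interference and correlated noise. A point of a region is *Pareto-optimal* if no other point of the region is at least as large in both coordinates.

**Theorem 5.2.** For a regular channel satisfying (A1)–(A3), a Pareto-optimal point of $\mathcal R_{\rm out}$ belongs to $\mathcal C_{\rm key}$ if and only if it belongs to $\mathcal R_{\rm al}$. In particular, $\mathcal C_{\rm key}=\mathcal R_{\rm out}$ if and only if $\mathcal R_{\rm out}=\mathcal R_{\rm al}$. If the channel is also strongly degraded, the same holds for $\mathcal C$.

*Proof:* See Section VI-C. ∎

Some hypothesis of this kind is needed. If neither user can hear while transmitting, then $F_1=\rho_{10}D_1$ and $F_2=\rho_{01}D_2$, and scheduling collisions separately gives $\mathcal R_{\rm in}=\mathcal R_{\rm out}$.

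We illustrate the theorems with binary symmetric links. For $0<\epsilon<1/3$, let
$$Y_2=X_1\oplus N_2,\qquad Y_1=X_2\oplus N_1,$$
where each $N_i$ is ${\rm Bern}(\frac{1-\epsilon}2)$ under every input pair. Then $D_1=D_2=D\triangleq\epsilon\log\frac{1+\epsilon}{1-\epsilon}\ge2\epsilon^2$. Without covertness, Shannon's bounds coincide for these marginals, and the joint law of $(N_1,N_2)$ has no effect on capacity.

Consider first a saturating detector, $Q_{10}=Q_{01}=Q_{11}$, for which $\|\rho\|$ is proportional to $|\rho|$. Adding a small weight $\rho_{11}$ to $\rho_{10},\rho_{01}>0$ increases each $F_i$ by $(D+o(1))\rho_{11}$, and hence increases both ratios $F_i/|\rho|$. By Theorem 5.2, no Pareto-optimal point of $\mathcal R_{\rm out}$ with two positive coordinates is achievable when the idle noise has full support.

To obtain the largest gap, let $\eta\triangleq\epsilon/2$ and $0<\theta\le\epsilon$. Let $Z=(Z',Z'')\in\{\pm1\}^2$ be independent of $(N_1,N_2)$ given the inputs, with
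$$Q_{00}=\tfrac14,\qquad Q_{10}=Q_{01}=\tfrac14\big(1+\eta(z'+z'')\big),\qquad Q_{11}=\tfrac14(1-\eta\theta z'). \tag{2}$$
The joint noise law is determined by $\mathbb P(N_1\ne N_2)$, and Table I lists three choices.

**Table I.** $\mathbb P(N_1\neq N_2)$ for three channels with identical marginals.

| Noise | $x\ne11$ | $x=11$ |
|---|---|---|
| independent | $(1-\epsilon^2)/2$ | $(1-\epsilon^2)/2$ |
| common | $0$ | $0$ |
| nonlocal | $2\epsilon$ | $1-2\epsilon$ |

Let $\Sigma_{\rm ind},\Sigma_{\rm com},\Sigma_{\rm nl}$ be the maxima of $r_1+r_2$ over the three keyless regions $\mathcal C$. Let $\Sigma_{\rm out}$ be the maximum over $\mathcal R_{\rm out}$, which is the same for all three channels.

**Theorem 5.3.** These channels are strongly degraded, and

1. $\Sigma_{\rm ind}=\sqrt2D/\eta$, a value that a key does not increase;
2. $\liminf_{\theta\to0}\Sigma_{\rm com}/\Sigma_{\rm ind}\ge4\epsilon^2\log2/D$, which exceeds $4/3$ and tends to $2\log2$ as $\epsilon\to0$;
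3. $\big(2-O(\epsilon^{1/3})\big)\Sigma_{\rm ind}\le\Sigma_{\rm nl}\le\Sigma_{\rm out}\le2\,\Sigma_{\rm ind}$, uniformly in $\theta\le\epsilon$.

*Proof:* See Section VI-D. ∎

Part 3 shows that the factor two in Theorem 5.1 is optimal. Any converse depending only on $P^{(1)}_x,P^{(2)}_x,Q_x$ must allow the sum $\Sigma_{\rm nl}$, so it is asymptotically loose by the same factor for independent noise. The nonlocal channel is regular, so the strict gap in Theorem 5.2 can be an arbitrarily small fraction of the sum throughput. The exact region for general correlated noise remains open.

## VI. Proofs of Main Results

### A. Converse Bounds with an Auxiliary Observer

Fix a code, possibly with a key. For a random set $\mathcal T\subseteq\{1,\dots,n\}$, let
$$\rho_x(\mathcal T)\triangleq\mathbb E\,\#\{t\in\mathcal T:X_t=x\}.$$
The *weight* of the code is $\rho\triangleq(\rho_x(\{1,\dots,n\}))_{x\ne00}$. Its *slacks* are
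$$\Delta_1\triangleq F_1(\rho)-I(W_1;Y_2^n|S,W_2),\qquad\Delta_2\triangleq F_2(\rho)-I(W_2;Y_1^n|S,W_1).$$

An *observer* $O^n$ is the output of an additional memoryless channel with input $X^n$ and noise independent of everything else. It does not affect the code. Its *costs* are
$$c_1(O)\triangleq\sum_tI(X_{1t};O_t|X_{2t},S,O^{t-1}),\qquad c_2(O)\triangleq\sum_tI(X_{2t};O_t|X_{1t},S,O^{t-1}).$$
A set $\mathcal T$ is *$O$-predictable* if $\tau_t\triangleq\mathbf 1\{t\in\mathcal T\}$ is a function of $(S,O^{t-1})$ for every $t$.

**Lemma 6.1.** We have $\Delta_1\ge0$. Moreover, let $\mathcal T$ be $O$-predictable, let $j\in\{0,1\}$, and suppose that $n_j\triangleq\rho_{0j}(\mathcal T)+\rho_{1j}(\mathcal T)>0$. Then
$$\Delta_1+c_1(O)\ge2\,\mathbb V(P^{(2)}_{0j},P^{(2)}_{1j})^2\;n_j\Big(\frac{\rho_{1j}(\mathcal T)}{n_j}-p_j\Big)^2 . \tag{3}$$
The same statements hold with the users exchanged.

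*Proof:* Give $O^n$ to User 2. The chain rule, memorylessness, and the conditional independence of $Y_{2t}$ and $O_t$ given $X_t$ yield
$$\begin{aligned}I(W_1;Y_2^n|S,W_2)&\le\sum_t\big[H(Y_{2t},O_t|X_{2t},S,O^{t-1})-H(Y_{2t},O_t|X_t)\big]\\&\le\sum_tI(X_{1t};Y_{2t}|X_{2t},\tau_t)+c_1(O)\\&=F_1(\rho)-\sum_t\mathbb E\,\mathbb D(P_{Y_{2t}|X_{2t},\tau_t}\|R_{X_{2t}})+c_1(O).\end{aligned}$$
A constant observer gives $\Delta_1\ge0$. For (3), retain only the terms with $X_{2t}=j$ and $\tau_t=1$. They have total probability mass $n_j$. Their average output law is the mixture of $P^{(2)}_{0j}$ and $P^{(2)}_{1j}$ with weight $\rho_{1j}(\mathcal T)/n_j$ on the latter. Convexity and Pinsker's inequality complete the proof. ∎

**Lemma 6.2.** Consider codes achieving $(r_1,r_2)$. Along a subsequence, their weights divided by $\sqrt{n\delta}$ converge to some $\rho^*\in\mathcal B$, and
$$0\le\limsup\frac{\Delta_i}{\sqrt{n\delta}}\le F_i(\rho^*)-r_i\qquad(i=1,2).$$

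*Proof:* We use the standard argument of [3]. The time average of the laws of $Z_t$ is $\widetilde Q=Q_{00}+n^{-1}\sum_x\rho_x(Q_x-Q_{00})$. The chain rule and convexity give $n\mathbb D(\widetilde Q\|Q_{00})\le\delta+o(1)$. Thus $\widetilde Q\to Q_{00}$, and Taylor expansion gives $\mathbb D(\widetilde Q\|Q_{00})=(\frac12+o(1))\|\rho\|^2/n^2$. Hence
$$\|\rho\|^2\le(2+o(1))\,n\delta. \tag{4}$$
The claim follows from compactness, the continuity and homogeneity of $F_i$, and Fano's inequality. ∎

### B. Achievability and Converse Proof of Theorem 5.1

*a) Inner and outer bounds:* Lemma 6.2 gives $\mathcal C_{\rm key}\subseteq\mathcal R_{\rm out}$. Proposition 4.2 and the observation following it give $\mathcal R_{\rm in}\subseteq\mathcal C_{\rm key}$, and $\mathcal R_{\rm in}\subseteq\mathcal C$ in the strongly degraded case.

*b) Comparison of the regions:* Fix a nonzero $\rho\in\mathcal B$ and a small $p>0$. Let $U$ take two values with probabilities proportional to $\rho_{10}/p$ and $\rho_{01}+\rho_{11}$. Under the first, take $X_1\sim{\rm Bern}(p)$ and $X_2=0$. Under the second, take $X_1\sim{\rm Bern}(p_1)$ and $X_2=1$.

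Then $\pi$ is proportional to $\rho$. The mutual information under the first value is $pD_1+O(p^2)$, so letting $p\to0$ in (1) gives $(F_1(\rho),0)\in\mathcal R_{\rm in}$. Symmetry and convexity now give $\mathcal R_{\rm out}\subseteq2\mathcal R_{\rm in}$.

If $\rho_{11}=0$, instead give the second value weight $\rho_{01}/p$, with $X_1=0$ and $X_2\sim{\rm Bern}(p)$. This gives $(\rho_{10}D_1,\rho_{01}D_2)\in\mathcal R_{\rm in}$, so $\mathcal R_{\rm al}\subseteq\mathcal R_{\rm in}$.

*c) Independent links:* Let $U_t\triangleq(S,Y_1^{t-1},Y_2^{t-1})$. The likelihood of $U_t$ is the product of a factor not involving $W_2$ and a factor not involving $W_1$. The messages, and hence the inputs at time $t$, are therefore independent given $U_t$. It follows that
$$I(W_1;Y_2^n|S,W_2)\le\sum_tI(W_1;Y_{1t},Y_{2t}|W_2,U_t)=\sum_tI(X_{1t};Y_{2t}|X_{2t},U_t),$$
and similarly for $W_2$. Take $T$ uniform on $\{1,\dots,n\}$ and $U=(T,U_T)$, so that $\pi=\rho/n$. Fano's inequality and (4) place every achievable pair in $\mathcal R_{\rm in}$. ∎

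### C. Converse Proof of Theorem 5.2

The theorem rests on a non-asymptotic bound that assumes neither covertness nor reliability.

**Proposition 6.3.** For every regular channel and every $a>0$, there exists $\sigma>0$ with the following property. Every code whose weight satisfies $\rho_{11}\ge a|\rho|$ and $\max(\rho_{10},\rho_{01})\ge a|\rho|$ has
$$\max(\Delta_1,\Delta_2)\ge\sigma|\rho| .$$

*Proof:* We may assume $|\rho|>0$ and, by symmetry, $\rho_{01}\ge a|\rho|$. In this proof, the constants in $O(\cdot)$ depend only on $a$ and the channel.

Since $p_1\ge a$, inequality (3) with $j=1$ shows that every $O$-predictable set satisfies
$$\rho_{01}(\mathcal T)+\rho_{11}(\mathcal T)=O\big(\rho_{11}(\mathcal T)+\Delta_1+c_1(O)\big). \tag{5}$$
Indeed, either $\rho_{11}(\mathcal T)\ge an_1/2$, or the squared difference in (3) is at least $a^2/4$. Symmetrically,
$$\rho_{10}(\mathcal T)+\rho_{11}(\mathcal T)=O\big(\rho_{11}(\mathcal T)+\Delta_2+c_2(O)\big). \tag{6}$$
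In words, when the slack is small, a cheaply predictable set that contains few collisions contains few pulses.

*a) Entropy of the collisions:* Let $C_t\triangleq X_{1t}X_{2t}$. We show that
$$H(C^n|S)=O(|\rho|). \tag{7}$$
There exists $c\in(0,1]$ such that every law $\nu$ on $\mathcal Y_1\times\mathcal Y_2$, with marginals $\nu_1,\nu_2$, satisfies
$$\mathbb D(\nu_1\|P^{(1)}_{00})+\mathbb D(\nu_2\|P^{(2)}_{00})\le(2-c)\,\mathbb D(\nu\|\mathsf W_{00}). \tag{8}$$
This is the entropic form of hypercontractivity [13], and we recall why it holds. For $\nu\ne\mathsf W_{00}$, the left side equals $2\mathbb D(\nu\|\mathsf W_{00})$ only if $\nu/\mathsf W_{00}$ is both a function of $y_1$ and a function of $y_2$. Full support excludes this. Near $\mathsf W_{00}$, with $f=\nu/\mathsf W_{00}-1$, the ratio of the left side to $\mathbb D(\nu\|\mathsf W_{00})$ is
$$\frac{\|\mathbb E[f|Y_1]\|_2^2+\|\mathbb E[f|Y_2]\|_2^2}{\|f\|_2^2}+o(1).$$
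For the same reason, the maximum of this fraction over nonzero mean-zero $f$ is below $2$. Compactness proves (8).

Let $T_i\triangleq(W_i,Y_i^n)$ and $\mathsf R\triangleq P_{W_1}\otimes P_{W_2}\otimes\mathsf W_{00}^{\otimes n}$. Inequality (8) extends to laws of $(T_1,T_2)$ with reference law $\mathsf R$. To see this, expand each marginal divergence by the chain rule, and enlarge the conditioning to both messages and both pasts by convexity. Then apply (8) at each time. The message terms obey the inequality with constant $1$, because their reference law is a product.

Apply the extended inequality conditionally on $(C^n,S)$ and average. This gives
$$\begin{aligned}I(C^n;T_1|S)+I(C^n;T_2|S)&\le(2-c)\big[H(C^n|S)+\mathbb E\,\mathbb D(P_{T_1T_2|S}\|\mathsf R)\big]\\&=(2-c)\Big[H(C^n|S)+\sum_{x\ne00}\rho_x\mathbb D(\mathsf W_x\|\mathsf W_{00})\Big].\end{aligned}$$
The collisions form a subset of either user's pulses, so $H(C^n|T_i,S)\le|\rho|\log2$. The left side is thus at least $2H(C^n|S)-2|\rho|\log 2$, which proves (7).

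*b) First observer:* Let $\mu\in(0,1/4)$ be a constant to be chosen in step d). We may assume $\Delta_1,\Delta_2\le\mu|\rho|$, since we shall take $\sigma\le\mu$.

Let $\Phi_t$ equal $C_t$ with probability $\mu$ and be erased otherwise. Then $c_1(\Phi),c_2(\Phi)\le\mu|\rho|$. By (7),
$$\mu\sum_tH(C_t|S,\Phi^{t-1})=I(C^n;\Phi^n|S)=O(|\rho|). \tag{9}$$
Define the $\Phi$-predictable set
$$\mathcal H_1\triangleq\{t:\mathbb P(C_t=1|S,\Phi^{t-1})\ge e^{-1/\mu^2}\}.$$
Markov's inequality gives $\mathbb E\,\#\mathcal H_1\le e^{1/\mu^2}|\rho|$. A collision outside $\mathcal H_1$ has conditional self-information at least $\mu^{-2}$, so (9) gives $\rho_{11}(\mathcal H_1^c)=O(\mu|\rho|)$. By (6),
$$\rho_{10}(\mathcal H_1^c)+\rho_{11}(\mathcal H_1^c)=O(\mu|\rho|). \tag{10}$$

*c) Second observer:* Set
$$\lambda\triangleq\mu e^{-1/\mu^2},\qquad b\triangleq\frac1{\lambda\sqrt\mu}\ge4 .$$
Let $\Psi_t$ be ${\rm Bern}(\lambda)$ when $X_{1t}=1$ and ${\rm Bern}(\lambda e^{-b})$ when $X_{1t}=0$. The false positives limit the information carried by any one pulse, including the exceptional pulses counted in (10).

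Let $\psi(p)$ be the mutual information of this channel with input ${\rm Bern}(p)$. Then
$$\psi(p)\le\min(\lambda,\lambda bp)\quad\text{for all }p,\qquad\psi(p)\ge\tfrac12\lambda bp\quad\text{for }p\le e^{-b}. \tag{11}$$
The bound $\psi\le\lambda$ holds because the channel is degraded from an erasure channel with erasure probability $1-\lambda$. Writing $d$ for binary relative entropy, we also have $\psi(p)\le p\,d(\lambda\|\lambda e^{-b})\le\lambda bp$. If $p\le e^{-b}$, the output probability $q$ is at most $2\lambda e^{-b}$, so $\psi(p)\ge p\,d(\lambda\|q)\ge p\lambda(b-\log2-1)$. This proves (11).

Since $\Psi_t$ depends on the system only through $X_{1t}$, removing conditioning can only increase its mutual information with $X_{1t}$. Therefore, by (10) and (11),
$$\begin{aligned}\Xi&\triangleq\sum_tI(X_{1t};\Psi_t|S,\Phi^{t-1},\Psi^{t-1})\le\sum_tI\big(X_{1t};\Psi_t\,\big|\,\mathbf 1\{t\in\mathcal H_1\}\big)\\&\le\lambda\,\mathbb E\,\#\mathcal H_1+\lambda b\cdot O(\mu|\rho|)=O(\sqrt\mu\,|\rho|).\end{aligned}$$

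The outputs $\Phi_t$ and $\Psi_t$ are independent given $X_t$, so their joint information is at most the sum of their individual informations. This has two consequences. First,
$$c_1(\Phi,\Psi)\le\mu|\rho|+\Xi=O(\sqrt\mu\,|\rho|). \tag{12}$$
Second, using the chain rule and (9),
$$\sum_tI(X_{1t};\Psi_t|S,\Psi^{t-1})=I(X^n;\Psi^n|S)\le I(X^n;\Phi^n,\Psi^n|S)\le I(C^n;\Phi^n|S)+\Xi=O(|\rho|). \tag{13}$$

*d) Location of User 2's pulses:* Define
$$\mathcal H_2\triangleq\{t:\mathbb P(X_{1t}=1|S,\Psi^{t-1})\ge e^{-b}\},$$
so that $\mathbb E\,\#\mathcal H_2\le e^b|\rho|$. The lower bound in (11), together with (13), gives
$$\rho_{10}(\mathcal H_2^c)+\rho_{11}(\mathcal H_2^c)=O\big(|\rho|/(\lambda b)\big)=O(\sqrt\mu\,|\rho|).$$
Apply (5) to $\mathcal H_2^c$ with the joint observer $(\Phi,\Psi)$. By (12), we obtain $\rho_{01}(\mathcal H_2^c)=O(\sqrt\mu\,|\rho|)$. We now fix $\mu$ so small that this quantity is at most $a|\rho|/2$. Then $\rho_{01}(\mathcal H_2)\ge a|\rho|/2$.

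The set $\mathcal H_2$ is predictable from $\Psi$ alone, and $c_2(\Psi)=0$ because $\Psi$ is generated from User 1's own inputs. Lemma 6.1, with the users exchanged and $j=0$, yields
$$\Delta_2\ge2\,\mathbb V(P^{(1)}_{00},P^{(1)}_{01})^2\,\frac{\rho_{01}(\mathcal H_2)^2}{\mathbb E\,\#\mathcal H_2}\ge\tfrac12\mathbb V(P^{(1)}_{00},P^{(1)}_{01})^2a^2e^{-b}\,|\rho| .$$
The last coefficient is positive by (A3). Take $\sigma$ to be the smaller of this coefficient and $\mu$. ∎

To prove Theorem 5.2, let $(r_1,r_2)\in\mathcal C_{\rm key}$ be Pareto-optimal in $\mathcal R_{\rm out}$, and take $\rho^*$ from Lemma 6.2. Pareto optimality forces $r_i=F_i(\rho^*)$ for both $i$. Both slacks are therefore $o(\sqrt n)$ along the subsequence.

Proposition 6.3 implies that $\rho^*_{11}=0$ or $\rho^*_{10}=\rho^*_{01}=0$. In the latter case $r_1=r_2=0$, which is not Pareto-optimal by (A3). Hence $(r_1,r_2)\in\mathcal R_{\rm al}$. The remaining assertions follow from Theorem 5.1, since every point of the compact region $\mathcal R_{\rm out}$ is dominated by a Pareto-optimal one. ∎

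### D. Proof of Theorem 5.3

Write $s\triangleq\rho_{10}+\rho_{01}$ for the weight of the disagreeing input pairs. By (2),
$$\|\rho\|^2=\eta^2\big[(s-\theta\rho_{11})^2+s^2\big]. \tag{14}$$
On $\mathcal B$, we have $s\le\sqrt2/\eta$ and $\theta\rho_{11}\le2/\eta$. Bounding relative entropy by $\chi_2$ gives $\kappa\le\max_{\mathcal B}(2\eta^2s+\eta^2\theta^2\rho_{11})<5\eta$. On the other hand, $r_i^\circ=D/\eta\ge8\eta$. The channels are therefore strongly degraded.

*a) Independent noise:* The mutual information of one link with input ${\rm Bern}(p)$ is
$$J(p)=\sum_{k\ge1}\frac{\epsilon^{2k}\big(1-(1-2p)^{2k}\big)}{2k(2k-1)}\le2p\bar p\sum_{k\ge1}\frac{\epsilon^{2k}}{2k-1}=Dp\bar p .$$
Since $p\bar p+q\bar q\le p\bar q+\bar pq$, the two informations in (1) sum to at most $D(\pi_{10}+\pi_{01})$. Theorem 5.1 and (14) give $r_1+r_2\le\sqrt2D/\eta$, with or without a key. This sum is attained at $(F_1(\rho),0)\in\mathcal R_{\rm in}$, with $\rho=\frac{\sqrt2}\eta(1,0,1/\theta)$.

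*b) Padding:* Consider a protocol in which every round satisfies $\theta\rho^{(j)}_{11}\le s^{(j)}$. Append to each round some uses of $00$ and $11$, selected by an extra component of $U$, until equality holds. The informations do not decrease, and $\|\rho^{(j)}\|$ becomes $\eta s^{(j)}$. By Proposition 4.2, the keyless sum capacity $\Sigma$ satisfies
$$\frac{\Sigma}{\Sigma_{\rm ind}}\ge\frac{I_1+I_2}{D\sum_js^{(j)}}. \tag{15}$$

*c) Common noise:* We use a tracking rule in the spirit of Horstein [19]. Let $V_1,V_2$ be uniform bits and $E\triangleq V_1\oplus V_2$. In round $j$, User 1 sends $V_1$ and User 2 sends $V_2\oplus\widehat E_{j-1}$, where $\widehat E_{j-1}$ is an estimate known to both users and $\widehat E_0=0$. Both can then compute $E\oplus N$, where $N$ is the common noise in that round. They take $\widehat E_j$ to be the majority of these $j$ observations, resolving ties to $0$.

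As the number $m$ of rounds grows, $I_1,I_2\to\log2$. The inputs in round $j$ disagree exactly when $\widehat E_{j-1}\ne E$. A $\pm1$ random walk with mean step $\epsilon$, started at $0$, visits $-i$ an expected $\epsilon^{-1}\big(\frac{1-\epsilon}{1+\epsilon}\big)^i$ times for each $i\ge0$. A tie gives the wrong estimate with probability $1/2$, so
$$\sum_js^{(j)}\le\frac1\epsilon\Big(\frac12+\sum_{i\ge1}\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^i\Big)=\frac1{2\epsilon^2}.$$
Each $s^{(j)}$ is positive, so for fixed $m$ the bound (15) applies to all sufficiently small $\theta$. Letting $m\to\infty$ gives the ratio $4\epsilon^2\log2/D$. This expression is decreasing in $\epsilon$ and equals $4/3$ at $\epsilon=1/3$.

*d) Nonlocal noise:* For every input pair,
$$(X_1\oplus Y_1)\oplus(X_2\oplus Y_2)=X_1X_2\quad\text{with probability }1-2\epsilon. \tag{16}$$
Let $M\triangleq\lceil\epsilon^{-1/3}\rceil$ and $L\triangleq\lfloor\epsilon^{-2}\rfloor$. Take $V_1,V_2$ uniform on $\mathbb Z_M$, and now let $E\triangleq\mathbf 1\{V_1=V_2\}$.

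The first round has $M$ uses, indexed by $\mathbb Z_M$. User $i$ sends a pulse only in use $V_i$ and computes $A_i\triangleq\bigoplus_t(X_{it}\oplus Y_{it})$. By (16), the bit $E'\triangleq A_1\oplus A_2$ differs from $E$ by an independent error of probability at most $2M\epsilon$. Thus $p\triangleq\mathbb P(E'=1)$ lies in $[1/M,\,1/M+2M\epsilon]$.

In the second round, User $i$ sends $A_i$ a total of $L$ times. We have $1\le s^{(1)}\le2$, $\rho^{(1)}_{11}=1/M$, $s^{(2)}=Lp$, and $\rho^{(2)}_{11}\le L$. Since $\theta\le\epsilon\le1/M$, the bound (15) applies.

By adding its own input to its outputs in the second round, User 2 obtains a vector $\mathbf O$ of $L$ independently corrupted copies of $E'$. Let $\mathsf P_e$ be the law of $\mathbf O$ given $E'=e$. Since $E$ is independent of $V_2$,
$$\begin{aligned}I_1\ge I(E;\mathbf O)&=I(E';\mathbf O)-I(E';\mathbf O|E)\\&\ge pLD-\mathbb D(\bar p\,\mathsf P_0+p\,\mathsf P_1\|\mathsf P_0)-2M\epsilon LD\\&\ge pLD-p^2\chi_2(\mathsf P_1\|\mathsf P_0)-2M\epsilon LD .\end{aligned}$$
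Here $LD\ge1$ and $\chi_2(\mathsf P_1\|\mathsf P_0)=\big(1+\frac{4\epsilon^2}{1-\epsilon^2}\big)^L-1=O(1)$. Hence $I_1\ge pLD(1-O(\epsilon^{1/3}))$, and the same bound holds for $I_2$.

Substituting in (15) gives the first inequality of part 3. The other two follow from Theorem 5.1. ∎

## Appendix: Proof of Proposition 4.2

We first use a long key, then shorten it by resolvability as in [4]. Finally, we reuse secret messages as keys, following the chaining idea of [1]. A quantity is *negligible* if it is $e^{-\Omega(\sqrt n)}$.

We use the following soft-covering bound [20, Lemma 2]. Draw $K$ channel inputs independently from a given law, and let $\imath$ be the resulting input–output information density. For every $\gamma$, the expected total variation between the output law of a uniformly chosen sample and the true output law is at most
$$\mathbb P(\imath>\gamma)+\tfrac12\sqrt{e^\gamma/K}. \tag{17}$$

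**Lemma A.1.** Fix a string of length $\ell=O(\sqrt N)$ with $\ell_z$ occurrences of each symbol $z$. Place its symbols among $N$ positions by a uniformly random injection, and fill the remaining positions independently according to $Q_{00}$. The resulting law $P$ satisfies, uniformly in the string,
$$\mathbb D(P\|Q_{00}^{\otimes N})\le\frac1{2N}\sum_z\frac{(\ell_z-\ell Q_{00}(z))^2}{Q_{00}(z)}+O(N^{-1/2}).$$

*Proof:* Let $N'=N-\ell$, and let $\beta_z$ count the occurrences of $z$ in the remaining positions. Counting injections shows that the likelihood ratio at the realized sequence is
$$\prod_z\prod_{i=1}^{\ell_z}\frac{\beta_z+i}{Q_{00}(z)}\Big/\prod_{i=1}^{\ell}(N'+i).$$
Since $\mathbb E\beta_z=N'Q_{00}(z)$, Jensen's inequality bounds its expected logarithm by
$$\sum_z\sum_{i=1}^{\ell_z}\log\Big(1+\frac i{N'Q_{00}(z)}\Big)-\sum_{i=1}^\ell\log\Big(1+\frac i{N'}\Big).$$
The claim follows from $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$. ∎

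*a) One block with a long key:* Fix a small $\mu>0$ and an integer $B$. Let $N=\lfloor n/B\rfloor$ and $k=\lfloor\sqrt{2n\delta}/(B\Gamma)\rfloor$. Within a block of length $N$, choose $m$ consecutive intervals of lengths $N_j=\lfloor N\|\rho^{(j)}\|/\Gamma\rfloor$.

The users run $k$ copies of the protocol. Their key $\Theta$ contains the variables $U^k$, uniform dithers $\xi_1^k,\xi_2^k\in\mathbb Z_M^k$, and, for each $j$, a uniformly random injection of all round-$j$ uses into interval $j$. These components are independent. In all other positions the users are silent and ignore their outputs. User $i$ takes $V_i^k$ to be its message codeword plus $\xi_i^k$.

For every message pair, the $k$ copies are i.i.d. The channel from User 1's codeword to $(\mathbf Y_2,V_2,U,\xi_1)^k$ is memoryless, does not depend on $W_2$, and has mutual information $I_1$ per letter under uniform inputs. The same holds in the other direction. The channel coding theorem provides codes with $K_i=\lceil e^{k(1-\mu)I_i}\rceil$ messages and negligible error.

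The eavesdropper's law $\overline Q$ does not depend on the messages. Its outputs at the scheduled uses, indexed by copy and protocol step, are independent of the injections and of the idle outputs. Condition on those outputs, use convexity, and apply Lemma A.1 to each interval. The symbol counts are sums of $k$ bounded i.i.d. terms, so
$$\mathbb D(\overline Q\|Q_{00}^{\otimes N})\le\sum_j\frac{k^2\|\rho^{(j)}\|^2+O(k)}{2N_j}+o(1)=\frac\delta B+o(1). \tag{18}$$
Taking $B=1$ and $\mu\to0$ proves the claim for $\mathcal C_{\rm key}$.

*b) Shortening the key:* Assume now that the channel is strongly degraded, and suppose first that $\sqrt2(I_1+I_2)/\Gamma>\kappa$. Put $\Lambda\triangleq\kappa\Gamma/\sqrt2$ and $K\triangleq K_1K_2$. For small $\mu$, we have $\log K\ge k(\Lambda+3\mu)$.

Fix a message pair. The variable $\log\big(P(Z^N|\Theta)/Q_{00}^{\otimes N}(Z^N)\big)$ is a sum of $k$ bounded i.i.d. terms, one for each copy. By the chain rule and convexity, each term has mean at most
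$$\sum_{j,x}\rho^{(j)}_x\mathbb D(Q_x\|Q_{00})\le\Lambda .$$
Also, $\overline Q(Z^N)/Q_{00}^{\otimes N}(Z^N)<e^{-\mu k}$ has probability at most $e^{-\mu k}$. By Hoeffding's inequality, the information density between $\Theta$ and $Z^N$ therefore exceeds $k(\Lambda+2\mu)$ with negligible probability.

Apply (17) and average over the messages. We obtain a fixed table of $K$ values of $\Theta$ with two properties when its index is uniform. The decoding error is negligible. Moreover, the joint law of $Z^N$ and the message pair is at negligible distance from $\overline Q\otimes{\rm Unif}$.

*c) Initial block:* Let $g\triangleq D_1-\mathbb D(Q_{10}\|Q_{00})>0$. Choose $B$ so large that $\log K\le\mu g\sqrt n/3$ for large $n$. In an initial block of length $\lfloor\mu n\rfloor$, User 2 is silent. User 1 sends two additional message components $(W^{(0)},W')$, taking $K$ and $K'$ values, where
$$K'=\big\lceil\exp\big(\mu\sqrt n\,(\mathbb D(Q_{10}\|Q_{00})+g/3)\big)\big\rceil .$$
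Draw the codewords with i.i.d. ${\rm Bern}(\alpha)$ entries, where $\alpha=n^{-1/2}$.

The per-letter information densities to User 2 and to the eavesdropper are uniformly bounded and have variances $O(\alpha)$. Their means are $\alpha D_1+O(\alpha^2)$ and $\alpha\mathbb D(Q_{10}\|Q_{00})+O(\alpha^2)$. By Bernstein's inequality, a deviation of either sum by a fixed multiple of $\sqrt n$ has negligible probability.

Use threshold decoding, and apply (17) for each value of $W^{(0)}$. This gives a code with negligible error for which the joint law of the eavesdropper's output and $W^{(0)}$ is at negligible distance from $\overline Q_0\otimes{\rm Unif}$. Here
$$\overline Q_0\triangleq(\bar\alpha Q_{00}+\alpha Q_{10})^{\otimes\lfloor\mu n\rfloor},$$
whose divergence from the idle law is at most $\mu\chi_2(Q_{10}\|Q_{00})$.

*d) Chaining and covertness:* Follow the initial block by $B$ blocks from step b). The first uses $W^{(0)}$ as its table index. Each later block uses the message pair of the preceding block.

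Suppose temporarily that both users know the correct indices. By induction on the blocks, the eavesdropper's past outputs and the next index are jointly at negligible distance from a product law with a uniform index. The entire output is thus at negligible distance from $Q^*\triangleq\overline Q_0\otimes\overline Q^{\otimes B}$. In the actual code, each user employs its own estimate of the index. The two systems agree until the first decoding error, so $v\triangleq\mathbb V(\widehat Q,Q^*)$ is also negligible.

Let $n'\le(1+\mu)n$ be the total length. Continuity of entropy and (A1) give
$$\big|\mathbb D(\widehat Q\|Q_{00}^{\otimes n'})-\mathbb D(Q^*\|Q_{00}^{\otimes n'})\big|\le h_b(v)+vn'\log\frac{|\mathcal Z|}{\min_zQ_{00}(z)}=o(1).$$
By (18), the code has divergence at most $\delta+O(\mu)+o(1)$. It satisfies $\log M_i\ge Bk(1-\mu)I_i$, is deterministic, and uses no key. Running the construction with a slightly smaller budget and letting $\mu\to0$ gives $\sqrt2(I_1,I_2)/\Gamma\in\mathcal C$.

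*e) Remaining protocols:* The convex region $\mathcal R_{\rm in}$ contains $(r_1^\circ,0)$ and $(0,r_2^\circ)$, obtained in (1) from a single user sending pulses with vanishing probability. Every point of the segment joining them has coordinate sum greater than $\kappa$. By the last observation of Section IV and the case just proved, this segment lies in $\mathcal C$. Every nonnegative pair with coordinate sum at most $\kappa$ is dominated by a point of the segment, so it also lies in $\mathcal C$. ∎
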